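# The Price of Censored Feedback in Budgeted First-Price Auctions with Daily Discounting

Claude

*Autonomous unpublished manuscript*

## Abstract

Ai et al. (2022) study a buyer who learns to bid in repeated first-price auctions with a budget and a discount factor, and they leave lower bounds open. We determine the minimax loss of discounted utility in their model, and in its extension where the discount is applied once per day of $D$ auctions. Let $H\ge D$ be the effective horizon. For i.i.d. values and competing bids, and budgets at least a small constant times $H$, the minimax regret is $\tilde\Theta(\sqrt H)$ if all bids are revealed. If only the winning bid is revealed, it is
$$\tilde\Theta\Big(\sqrt H+\min\big\{D^2/H,\ (DH)^{1/3}\big\}\Big).$$
Censoring therefore costs at most logarithmic factors in the original model, $D=1$, but raises the regret as high as $H^{2/3}$ when days are long. The lower bound hides the shadow price of the budget by moment matching. The matching algorithm needs no regularity of either distribution.

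## 1 Introduction

An advertiser who bids in first-price auctions has to learn her competition while rationing a budget, often without knowing when the campaign will end. Ai et al. (2022) model this uncertainty by a discount factor $\lambda$, the probability that the campaign survives one more auction. They state regret bounds of $\tilde O(\sqrt T)$ over $T$ rounds under full feedback. Under censored feedback, where only the winning bid is announced, they state $\tilde O(T^{7/12})$. Both bounds carry a factor $(1-\lambda)^{-2}$.

Other work suggests that censoring should be harmless. The rate $\tilde O(\sqrt T)$ is attainable without a budget (Han et al., 2020). It is also attainable with a budget and a known horizon, under a density assumption (Wang et al., 2023). This leads to our question:

*How small can the regret of a discounting buyer with a budget be, and does censoring ever increase it?*

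The answer depends on how often the discount is applied. A campaign may be reviewed once a day, with many auctions between reviews. We therefore let a day consist of $D$ auctions and let the campaign last about $N$ days, so that the effective horizon is $H=ND$. The infinite-horizon model of Ai et al. is the case $D=1$.

**Challenges and contributions.** A censored bid reveals the outcome of every higher bid. A discounting buyer, however, lowers her bids over time. What she should spend today thus depends on prices that today's bids do not reveal.

**Example 1.1.** Let the value be $1$, let day $k=0,1,\dots$ have weight $2^{-k}$, and let the budget be $D/6$. The highest competing bid is $0$, $1/6$ or $1/3$, with probabilities $1/4+\varepsilon$, $1/4-\varepsilon$ and $1/2$. Two plans spend the budget in expectation.

- Bid $1/6$ on days 0 and 1, and bid $0$ afterwards.
- On day 0, bid $1/3$ in a third of the auctions and $1/6$ in the rest. Bid $0$ afterwards.

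The second plan earns $\varepsilon D/2$ more than the first, but neither reveals the sign of $\varepsilon$ on day 0. Learning it in time takes about $\varepsilon^{-2}$ wasteful low bids. This suggests a regret of $D^{2/3}$.

The first challenge is that this reasoning does not give the right rate when there are many days. The optimal construction places a near-tie on each of about $N$ future days and hides how the majority of them are broken. The second challenge is to prove that nothing is harder. Up to logarithms, the buyer can afford only $\sqrt H$ wasteful bids when $D=1$. She must therefore pace her spending with estimates much coarser than her target regret.

Our contributions are as follows.

- We prove a lower bound for every $D$ and $H$ (Theorem 3.3).
- We match it up to logarithms for all distributions, when the budget is at least proportional to $H$ (Theorems 4.4 and 4.5).

| Length of a day | Censored feedback | Full feedback |
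|---|---|---|
| $1\le D\le H^{3/4}$ | $\tilde\Theta(\sqrt H)$ | $\tilde\Theta(\sqrt H)$ |
| $H^{3/4}\le D\le H^{4/5}$ | $\tilde\Theta(D^2/H)$ | $\tilde\Theta(\sqrt H)$ |
| $H^{4/5}\le D\le H$ | $\tilde\Theta((DH)^{1/3})$ | $\tilde\Theta(\sqrt H)$ |

In particular, no algorithm attains the exponent $7/12$ once $D\ge H^{\gamma}$ for a fixed $\gamma>19/24$. At $D=H^{4/5}$, the weights are within a factor $1+O(H^{-1/5})$ of geometric ones, yet the regret is $\tilde\Theta(H^{3/5})$.

### 1.1 Related Work

**Repeated first-price auctions without budgets.** Han et al. (2020) prove that the minimax regret under censoring is $\tilde\Theta(\sqrt T)$. Our $\sqrt H$ lower bound is the same standard two-point argument as theirs. We also borrow their ideas of submitting the lowest plausible bid, using monotonicity in the value, and splitting the price range into intervals.

**Repeated first-price auctions with budgets.** The closest works are Ai et al. (2022) and Wang et al. (2023). The latter combine value shading with bid elimination, for a known horizon and no discounting. Fu et al. (2026) treat contexts under censoring. Wang and Jiang (2026) treat non-stationary values under full feedback. Aggarwal et al. (2024) prove an $\Omega(T^{2/3})$ bound for bandit feedback, which is weaker than ours.

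**Uncertain horizons.** Balseiro et al. (2022) obtain competitive ratios when the horizon lies in a known window. Bai et al. (2023) study fluid relaxations for random horizons when all distributions are known. Here the law of the horizon is known and the market must be learned.

**Lower bound techniques.** Costly observations are the classical source of $T^{2/3}$ regret (Cesa-Bianchi et al., 2006). Priors with matching moments come from the estimation of non-smooth functionals (Lepski et al., 1999; Cai and Low, 2011). We apply them in the hazard coordinates of Kaplan and Meier (1958).

## 2 Preliminaries

**Auction mechanism.** In round $t$, the buyer sees a value $v_t\sim G$ and bids $b_t$, at most her remaining budget. The highest competing bid is $m_t\sim F$. All draws are independent, and $F,G$ are unknown distributions on $[0,1]$. We use the same letters for their distribution functions. Her utility and payment are
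$$r_t=(v_t-b_t)\mathbf 1_{\{b_t\ge m_t\}},\qquad c_t=b_t\mathbf 1_{\{b_t\ge m_t\}}.$$
Under *full feedback* she then sees $m_t$. Under *censored feedback* she sees only $\max\{b_t,m_t\}$.

**Buyer's target and regret.** Fix an integer $D\ge1$ and a real $N\ge1$, and put $H=ND$. Day $k\ge0$ consists of rounds $kD+1,\dots,(k+1)D$, each of weight $w_t=e^{-k/N}$. Thus $H\le\sum_tw_t\le2H$. The buyer knows $D$, $N$ and her budget $B$. For a non-anticipating strategy $\pi$, define
$$V^\pi=\mathbb E\sum_{t\ge1}w_tr_t,\qquad \mathrm{Regret}=V^*-V^\pi,$$
where $V^*$ is the optimal value when $F$ and $G$ are known.

If $w_t$ is the probability that the campaign reaches round $t$, this is the regret of Ai et al. averaged over the random end of the campaign. For $D=1$ we have $(1-\lambda)^{-2}\ge H^2$, so their stated bounds do not improve on the trivial bound $2H$ for this quantity. We make no claim about undiscounted regret at a deterministic time.

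Fix $0<\beta\le1/128$. The *minimax regret* is $\sup_{B\ge\beta H}\inf_\pi\sup_{F,G}\mathrm{Regret}$. We assume throughout that $H$ is large, and set $T=\lceil2H\ln H\rceil$, so that $\sum_{t>T}w_t\le1$. We write $X\lesssim Y$ for $X\le C(\ln H)^CY$, with $C$ depending only on $\beta$.

**Shadow prices.** For a price $\mu\ge0$ on the budget, let
$$U(\nu)=\mathbb E_v\max_b\,(v-(1+\nu)b)F(b),\qquad f_t(\mu)=w_tU(\mu/w_t),\qquad \Phi_t=\sum_{s\ge t}f_s.$$
A best response to $\mu$ in round $t$ maximizes $(u-b)F(b)$, where $u=v_tw_t/(w_t+\mu)$ is the *shaded value*.

Let $\bar r_t$ and $\bar c_t$ be the expectations of $w_tr_t$ and $c_t$ given the rounds before $t$. The function
$$\ell_t(\mu)=f_t(\mu)-\bar r_t+\mu\bar c_t$$
is nonnegative, convex and 1-Lipschitz. The budget constraint gives, for every strategy and every $\mu\ge0$,
$$V^\pi\le\mu B+\Phi_1(\mu)-\mathbb E\sum_t\ell_t(\mu).\tag{1}$$

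## 3 Lower Bound and Analysis

In this section and Appendix A, $c$ and $C$ denote positive absolute constants, and $v_t\equiv1$.

**The instances.** Let $K=\lceil N\rceil$ and $s(x)=1/(1+e^{x/N})$. At the price $\mu=e^{y/N}$, the shaded value on day $k$ is $s(k+y)$. For a parameter $0<\alpha\le1/8$, define dates $x_i$ and probabilities $p_i$ by
$$(x_{-1},p_{-1})=(0,\alpha),\qquad (x_0,p_0)=\big(K+\tfrac12,\tfrac18\big),\qquad (x_i,p_i)=\big(K+i,\tfrac1{8K}\big)\quad(1\le i\le K).$$
Define price levels by $a_{K+1}=0$ and
$$a_i=(1-p_i)a_{i+1}+p_is(x_i).$$
Since $\sum_{j\ge0}p_j=1/4$, we have $a_{i+1}\le s(x_i)/4$. Hence $a_{-1}>a_0>\dots>a_{K+1}$.

For $\theta\in\mathbb R^K$ and small $\varepsilon>0$, let $F_\theta$ be the distribution on these levels with
$$\Pr(m=a_i\mid m\le a_i)=p_i^\theta:=p_i(1+\varepsilon\theta_i/N),\qquad \theta_{-1}=\theta_0=0.$$
At $\theta=0$ and $\mu=1$, the best response drops from $a_i$ to $a_{i+1}$ at date $x_i$. The coordinate $\theta_i$ moves this date and no other.

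The drop saves $d_i=F_0(a_i)p_is(x_i)$ per round. For $i\ge1$ we have $d_i=\Theta(1/K)$, so $\sum_{i\ge1}d_i\ge A$ for an absolute constant $0<A\le1$. Set
$$B=D\Big[(K+1)d_0+\sum_{i=1}^K\big(K+i+\tfrac12\big)d_i\Big].\tag{2}$$
Since $d_0\ge\frac7{64}(1+e^{5/2})^{-1}>\frac1{128}$, we have $H/128\le B\le5H$.

Let $M$ be the least odd integer that is at least $\ln K$, except that $M=1$ when $K$ is below a large absolute constant $K_0$. Each $\theta_i$ will be an odd integer in $[-M,M]$. For a small absolute constant $c_0$, take
$$\alpha=\frac{A}{12\sqrt M},\qquad \varepsilon=c_0M^{-3/2}\min\big\{1,(N^4/D)^{1/3}\big\}.$$
Call $\theta$ *positive* if $\sum_{i\ge1}d_i\operatorname{sgn}\theta_i\ge A/(3\sqrt M)$, and *negative* if $-\theta$ is positive.

**Analysis of regret.** The weighted majority of the signs determines the shadow price, and with it the correct bid on day 0.

**Lemma 3.1.** Let $\mu^*=e^{y^*/N}$ minimize $\mu B+\Phi_1(\mu)$ under $F_\theta$. If $\theta$ is positive, then $c\varepsilon\le y^*\le1/4$. If $\theta$ is negative, then $c\varepsilon\le-y^*\le1/4$. In both cases,
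$$V^*\ge\mu^*B+\Phi_1(\mu^*)-C\sqrt{H\ln H}.$$

A common shift of all coordinates would be detected from about $N^2/\varepsilon^2$ observations. The majority can be hidden for nearly $N$ times as long.

**Lemma 3.2.** There are priors $\Pi_+$ and $\Pi_-$ under which $\theta$ is respectively positive and negative with probability at least $0.9$. Moreover, the laws of $n=\lfloor cN^3/(M\varepsilon)^2\rfloor$ uncensored draws from $F_\theta$ under the two priors are within total variation distance $0.1$.

Only bids below $a_0$ carry information about $\theta$, and on day 0 each of them is costly. This yields the lower bound.

**Theorem 3.3.** With the budget (2), every censored-feedback strategy has, for some $F_\theta$,
$$\mathrm{Regret}\ge\frac{c\,\min\{D^2/H,\ (DH)^{1/3}\}}{\ln^2(2N)}-C\sqrt{H\ln H}.$$
With the budget $T+2$, every strategy has regret at least $c\sqrt H$ on some instance, even under full feedback. Hence the minimax regret under censoring is $\tilde\Omega(\sqrt H+\min\{D^2/H,(DH)^{1/3}\})$.

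## 4 Bidding Algorithm and Analysis

We may assume $B\le T+2$, since reducing the budget to $T+2$ lowers $V^*$ by at most $1$. We bid on a grid of mesh $2^{-L}$, where $L=\lceil\log_2\sqrt T\rceil$. Values are rounded down and competing bids are rounded up. From now on, $F,G,U,f_t,\Phi_t$ and utilities refer to the rounded problem.

Rounding lowers each $f_t(\mu)$ by at most $\min\{w_t,(2+\mu)2^{-L}\}$. With $\bar\mu=1+4/\beta$, inequality (1) therefore bounds the original optimum by
$$V^*\le\min_{0\le\mu\le\bar\mu}\big(\mu B+\Phi_1(\mu)\big)+O(\sqrt T).\tag{3}$$

### 4.1 Censored Feedback

**Estimation procedure.** Let $n_t(b)$ be one plus the number of rounds before $t$ with a bid at most $b$. For a grid interval $J=[0,b]$ or $J=(b,b']$, these rounds reveal whether $m\in J$. Let $\hat p_t(J)$ be the observed frequency, taken to be $0$ if there are no such rounds.

Let $\Lambda$ be a large constant times $\ln H$. Define $\mathcal C_t$ as the set of grid distributions $F'$ such that
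$$\Big|\sqrt{F'(J)}-\sqrt{\hat p_s(J)}\Big|\le\sqrt{\Lambda/n_s(b)}$$
for all such $J$ and all $s\le t$. These sets are convex and shrink with $t$. Any $F_1,F_2,F'\in\mathcal C_t$ satisfy
$$|F_1(J)-F_2(J)|\lesssim\sqrt{F'(J)/n_t(b)}+1/n_t(b).\tag{4}$$

Let $b_{F'}(v,\nu)$ be the smallest grid maximizer of $(v-(1+\nu)b)F'(b)$. It is at most $v/(1+\nu)$, and comparing the optimality inequalities at two shaded values shows that it is nondecreasing in $v/(1+\nu)$. Given a price $\mu_t$, the buyer submits the lowest plausible best response,
$$b_t=\min_{F'\in\mathcal C_t}b_{F'}(v_t,\mu_t/w_t).\tag{5}$$

To choose prices, she uses the parameters
$$R=\Big\lceil\sqrt H+\min\{D^2/H,(DH)^{1/3}\}\Big\rceil,\qquad h=R(\ln H)^{C_1},\qquad B'=B-h\ln^2H,$$
where $C_1$ is a large constant. In round $t$, she computes $\hat\Phi_t$ from any $\hat F\in\mathcal C_t$ and the empirical distribution $\hat G$ of past values. On the current domain $\mathcal D$ of prices, she forms
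$$\hat P_t(\mu)=\mu\Big(B'-\sum_{s<t}c_s\Big)+\hat\Phi_t(\mu),\qquad I_t=\Big\{\mu\in\mathcal D:\hat P_t(\mu)\le\min_{\mathcal D}\hat P_t+h\Big\}.$$

> **Algorithm 1** (censored feedback)
>
> **Stage 1.** Bid $0$ in rounds $1,\dots,R$. Afterwards, bid by (5).
>
> **Stage 2.** In round $t$, set $\mathcal D=[R/(2t),\bar\mu]$. If $\max I_t\le R/t$, use $\mu_t=R/t$. Otherwise freeze $\mathcal D$ and enter Stage 3 in this round.
>
> **Stage 3.** Proceed in phases. At the start of a phase, let $z_0<z_1<z_2<z_3$ be equally spaced with $[z_0,z_3]=I_t$. In each round of the phase, put $\hat\Delta_t=\hat P_t(z_2)-\hat P_t(z_1)$, and count $0$ as positive.
>
> - *Tilt.* Until $\hat\Delta_t$ first changes sign, use $\mu_t=z_0$ if it is positive and $\mu_t=z_3$ otherwise.
> - *Hold.* From then on, use $\mu_t=z_1$ if it is positive and $\mu_t=z_2$ otherwise.
> - As soon as $|I_t|\ge2(z_3-z_0)$, start a new phase before bidding.
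>
> **Safeguard.** Bid $0$ forever once $t>T$, or $\mathcal C_t$ is empty, or the remaining budget is below $2$.

**Analysis of regret.** We analyze the run without the budget safeguard, and show at the end that the safeguard is not triggered. The quantity estimated by $\hat P_t$, up to an additive constant, is
$$P_t(\mu)=\sum_{s<t}\bar r_s+\mu\Big(B'-\sum_{s<t}\bar c_s\Big)+\Phi_t(\mu).$$
These functions are convex and satisfy $P_{t+1}=P_t-\ell_t$. The minimum of $P_1$ bounds the optimum up to small terms, while $P_{T+1}(0)$ is essentially the buyer's utility. So it suffices to keep the minimum from falling.

The next three lemmas hold on a good event of probability at least $1-1/H$, defined in Appendix B. The first says that $P_t$ barely falls at the price in use.

**Lemma 4.1.** Let $\xi_t=\ell_t(\mu_t)$. Then $\sum_{R<t\le T}\xi_t\lesssim\sqrt H$.

For $I=[x,y]$, define the *oscillation* and *depth* of a function $g$ by
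$$\operatorname{osc}_Ig=\sup_Ig-\inf_Ig,\qquad \operatorname{dep}_Ig=\tfrac12\big(g(x)+g(y)\big)-g\big(\tfrac{x+y}2\big).$$
Depth is linear in $g$, and $|\operatorname{dep}_Ig|\le\operatorname{osc}_Ig$. For convex $g$ it equals $\frac12\int_I\operatorname{dist}(\mu,\partial I)\,g''(d\mu)$, so it is nonnegative and increases with $I$.

The error in $\hat\Phi_t$ may be much larger than $R$. It is, however, nearly constant on intervals of small depth.

**Lemma 4.2.** For $R<t\le T$ and every interval $I\subseteq\mathcal D$,
$$\operatorname{osc}_I(\hat P_t-P_t)\lesssim R+\sqrt{R\min\{\operatorname{dep}_IP_t,\ \operatorname{dep}_I\hat P_t\}}.$$

This accuracy is enough for pacing. Tilting makes $P_t(z_1)$ and $P_t(z_2)$ nearly equal, and holding keeps them so. The minimum then cannot fall far unless $I_t$ doubles in length.

**Lemma 4.3.** Stage 3 has $O(\ln H)$ phases, and $\min_{\mathcal D}P_t$ falls by at most $7h$ in each.

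**Theorem 4.4.** For all $F$, $G$ and $B\ge\beta H$, Algorithm 1 has
$$\mathrm{Regret}\lesssim\sqrt H+\min\{D^2/H,\ (DH)^{1/3}\}.$$

### 4.2 Full Feedback

With full feedback, all past rounds enter every estimate, so $n_t(b)=t$. We set $R=\lceil\sqrt H\rceil$ and insert one stage between Stages 1 and 2. In each round $R<t\le D/2$, define $I_t$ on $[R/(2t),\bar\mu]$ with $h_t=h\sqrt{D/t}$ in place of $h$, and let $\mu_t$ be its midpoint.

**Theorem 4.5.** Under full feedback, for all $F$, $G$ and $B\ge\beta H$, the modified algorithm has $\mathrm{Regret}\lesssim\sqrt H$.

## 5 Discussion and Conclusion

For the discounted objective and budgets $B\ge\beta H$, the guarantees of Ai et al. can be improved to $\tilde O((1-\lambda)^{-1/2})$ under both kinds of feedback, and no further. The agreement between the two feedback models depends on the discount being applied often enough. It fails once a day is polynomially longer than $H^{3/4}$, even though the market is stationary.

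We have not optimized logarithmic factors or running time. The rate for budgets $B=o(H)$ and the rate for a general distribution of the horizon are not determined here.

## References

- G. Aggarwal, G. Fikioris, M. Zhao (2024). No-regret algorithms in non-truthful auctions with budget and ROI constraints. arXiv:2404.09832.
- R. Ai, C. Wang, C. Li, J. Zhang, W. Huang, X. Deng (2022). No-regret learning in repeated first-price auctions with budget constraints. arXiv:2205.14572.
- Y. Bai, O. El Housni, B. Jin, P. Rusmevichientong, H. Topaloglu, D. Williamson (2023). Fluid approximations for revenue management under high-variance demand. *Management Science*.
- S. Balseiro, C. Kroer, R. Kumar (2022). Online resource allocation under horizon uncertainty. arXiv:2206.13606.
- T. Cai, M. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*.
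- N. Cesa-Bianchi, G. Lugosi, G. Stoltz (2006). Regret minimization under partial monitoring. *Mathematics of Operations Research*.
- Z. Fu, J. Jiang, Y. Wang, Y. Zhou (2026). Online bidding for contextual first-price auctions with budgets under one-sided information feedback. arXiv:2603.07207.
- Y. Han, Z. Zhou, T. Weissman (2020). Optimal no-regret learning in repeated first-price auctions. arXiv:2003.09795.
- E. Kaplan, P. Meier (1958). Nonparametric estimation from incomplete observations. *Journal of the American Statistical Association*.
- O. Lepski, A. Nemirovski, V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*.
- Q. Wang, Z. Yang, X. Deng, Y. Kong (2023). Learning to bid in repeated first-price auctions with budgets. arXiv:2304.13477.
- Y. Wang, J. Jiang (2026). Adaptive bidding policies for first-price auctions with budget constraints under non-stationarity. arXiv:2604.03103.

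## A Omitted Proofs in Section 3

### A.1 Proof of Lemma 3.1

Write $q_i=F_\theta(a_i)=\prod_{j<i}(1-p_j^\theta)\ge1/2$. For every shaded value $u$,
$$(u-a_i)q_i-(u-a_{i+1})q_{i+1}=q_ip_i^\theta(u-u_i),\qquad u_i=a_{i+1}+\frac{s(x_i)-a_{i+1}}{1+\varepsilon\theta_i/N}.\tag{6}$$
On $[-1,2K+1]$ we have $s=\Theta(1)$ and $-s'=\Theta(1/N)$. Also $s(x_i)-a_{i+1}=\Theta(1)$. Hence $u_i=s(x_i+\delta_i)$, where $\delta_{-1}=\delta_0=0$ and, for $i\ge1$,
$$\operatorname{sgn}\delta_i=\operatorname{sgn}\theta_i,\qquad c\varepsilon\le|\delta_i|\le CM\varepsilon\le1/8.$$

In particular, $u_i$ decreases with $i$. Every bid is dominated by the highest level not exceeding it. So, away from ties, the best response is $a_i$ for the least $i$ with $u>u_i$, or $0$ if there is none. By (6) at $u=0$, its expected payment is $\sum_{i:u>u_i}d_i^\theta$, where $d_i^\theta=q_ip_i^\theta u_i$. We have $d^\theta_{-1}=\alpha/2$, $d^\theta_0=d_0$, and $d_i^\theta=d_i(1+O(M\varepsilon/N))$ for $i\ge1$.

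Let $\mu=e^{y/N}$ with $|y|\le1/4$. The term $d_i^\theta$ is paid on the days $k$ with $k+y<x_i+\delta_i$. The number of these days is

- $\mathbf 1_{\{y<0\}}$ for $i=-1$;
- $K+1$ for $i=0$;
- $K+i+\mathbf 1_{\{y<\delta_i\}}$ for $i\ge1$.

The total payment is $-\Phi_1'(\mu)$. By (2), away from ties,
$$-\frac{B+\Phi_1'(\mu)}D=\frac12\sum_{i=1}^Kd_i\operatorname{sgn}(\delta_i-y)+\frac\alpha2\mathbf 1_{\{y<0\}}+O(M\varepsilon).$$
For small $c_0$, the last two terms total at most $A/(8\sqrt M)$ in absolute value. For $|y|<c\varepsilon$, the first term is at least $A/(6\sqrt M)$ if $\theta$ is positive, and at most $-A/(6\sqrt M)$ if $\theta$ is negative. It is at most $-A/2$ at $y=1/4$ and at least $A/2$ at $y=-1/4$. Convexity gives the bounds on $y^*$.

Since $\mu^*$ is an interior minimizer, $B$ lies between the total payments of the smallest and the largest best responses to $\mu^*$. Mix these independently in each round so that the expected payment is $B$. The expected discounted utility is then $\mu^*B+\Phi_1(\mu^*)$, and all payments occur in the first $(2K+1)D\le5H$ rounds.

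Now replace each bid by $0$ with probability $C\sqrt{(\ln H)/H}$, and bid $0$ whenever the remaining budget is below $2$. By Hoeffding's inequality, the second rule is invoked with probability at most $1/H$. The resulting strategy is feasible and loses $O(\sqrt{H\ln H})$. ∎

### A.2 Proof of Lemma 3.2

Let $Z\sim\mathrm{Bin}(M,1/2)$, and consider the laws of $2Z-M$ given that $Z$ is even and given that it is odd. They have the same moments of every order below $M$, because $\sum_j(-1)^j\binom Mjg(j)=0$ for polynomials $g$ of degree below $M$.

The identity $\sum_{j\le k}(-1)^j\binom Mj=(-1)^k\binom{M-1}k$ shows that their expected signs are opposite, with absolute value
$$2^{1-M}\binom{M-1}{(M-1)/2}\ge\frac1{\sqrt{2M}}.$$
Let $\Pi_\pm$ have i.i.d. coordinates drawn from the law whose expected sign is positive or negative, respectively.

If $M=1$, the signs are deterministic and the first claim is immediate. Otherwise $\sum_id_i\operatorname{sgn}\theta_i$ has variance $O(1/K)$. By Chebyshev's inequality, $\theta$ fails to have the required type with probability $O(M/K)$, which is at most $0.1$ for $K\ge K_0$.

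For the second claim, take independent $X_{il}\sim\mathrm{Ber}(p_i^\theta)$ for $-1\le i\le K$ and $1\le l\le n$. Let the $l$-th draw be $a_i$ for the least $i$ with $X_{il}=1$, or $0$ if there is none. This draw has law $F_\theta$. The rows of $X$ are independent under either prior, so we compare one row $i\ge1$ at a time.

Put $p=1/(8K)$ and $Y_l=(X_{il}-p)/(1-p)$. Under $\mathrm{Ber}(p)^{\otimes n}$, the $Y_l$ are independent and centered, with variance at most $1/(4N)$. Relative to this measure, the row has density $\prod_l(1+\varepsilon\theta_iY_l/N)$.

Expand the product and average over $\theta_i$. Terms of degree below $M$ agree under the two priors, and distinct monomials are orthogonal. With $n=\lfloor\chi N^3/(M\varepsilon)^2\rfloor$ and $\chi\le1$, the squared $L^2$ distance between the two densities is therefore at most
$$4\sum_{k\ge M}\binom nk\Big(\frac{M^2\varepsilon^2}{4N^3}\Big)^k\le4\sum_{k\ge M}(\chi/4)^k\le2\chi^M.$$
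The arrays are thus within total variation distance $K\chi^{M/2}$. Either $K\le e^M$ or $K<K_0$, so this is at most $0.1$ for a small absolute constant $\chi$. ∎

### A.3 Proof of Theorem 3.3

Call a bid below $a_0$ a *probe*. The feedback from any other bid has a law that does not depend on $\theta$. Let $\mathcal A$ be the event that on day 0 the buyer probes at most $n$ times and bids at least $a_{-1}$ in at least $D/2$ rounds.

Whether $\mathcal A$ occurs can be simulated from $n$ draws of $F_\theta$, by stopping at the $(n+1)$-st probe. Lemma 3.2 gives $\Pr_+(\mathcal A)+\Pr_-(\mathcal A^c)\ge0.9$. Hence either $\Pr_\theta(\mathcal A)\ge0.35$ for a positive $\theta$, or $\Pr_\theta(\mathcal A^c)\ge0.35$ for a negative $\theta$.

Fix this $\theta$ and let $u=s(y^*)$. On day 0, $\ell_t(\mu^*)$ is at least the expected shortfall of the bid in the objective $(u-b)F_\theta(b)$. We bound the shortfall by (6) and Lemma 3.1.

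- If $\theta$ is positive, each bid of at least $a_{-1}$ falls short by at least $\alpha(1/2-u)\ge c\alpha\varepsilon/N$.
- If $\theta$ is negative, each bid below $a_{-1}$ falls short by at least $\alpha(u-1/2)\ge c\alpha\varepsilon/N$. Each probe falls short by at least $q_0p_0(u-u_0)\ge c$, since $u\ge1/2$ and $u_0\le1/(1+e)$.

In both cases,
$$\mathbb E\sum_{t\le D}\ell_t(\mu^*)\ge c\min\Big\{n+1,\ \frac{\alpha\varepsilon D}N\Big\}\ge\frac c{M^2}\min\Big\{\frac DN,\ N^{1/3}D^{2/3}\Big\}.$$
The first claim follows from (1), Lemma 3.1 and $M=O(\ln(2N))$.

For the second claim, let $m\in\{0,1/2\}$ with $\Pr(m=0)=1/2\pm1/(8\sqrt H)$. With budget $T+2$, $V^*$ is within $1$ of the unconstrained optimum. Under the plus sign, a bid of at least $1/2$ loses at least $1/(8\sqrt H)$. Under the minus sign, a bid below $1/2$ does.

By Pinsker's inequality, the two laws of $\lfloor H\rfloor$ draws are within total variation distance $1/2$. So in each of the first $\lfloor H\rfloor$ rounds, the bid is wrong with probability at least $1/4$ on average over the sign. These rounds have weight at least $1/e$, which gives regret $c\sqrt H$. Taking the larger of the two bounds proves the last claim. ∎

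## B Omitted Proofs in Section 4

Let $\operatorname{slack}_t\in[0,1]$ be the shortfall of $b_t$ in the objective $(w_t(v_t-b)-\mu_tb)F(b)$. Its conditional expectation is $\xi_t$. The *good event* consists of the following statements, for all $t,n\le T$.

1. $F\in\mathcal C_t$.
2. The empirical distribution $\hat G_n$ of the first $n$ values satisfies $\big|\sqrt{\hat G_n(J)}-\sqrt{G(J)}\big|\le\sqrt{\Lambda/n}$ for every grid interval $J$.
3. The partial sums of $c_t-\bar c_t$ and of $\operatorname{slack}_t-\xi_t$ are at most $\sqrt{T\Lambda}$ in absolute value.

The mean $\hat p$ of $n$ independent $\mathrm{Ber}(p)$ variables satisfies $\Pr(|\sqrt{\hat p}-\sqrt p|>x)\le2e^{-nx^2}$. This follows from Chernoff's bound and $\mathrm{KL}(q\|p)\ge(\sqrt q-\sqrt p)^2$. For fixed $b$, the competing bids in the rounds with $b_t\le b$ form an i.i.d. sequence, because $b_t$ is chosen before $m_t$ is drawn. Union bounds and Azuma's inequality now show that the good event has probability at least $1-1/H$. We work on this event.

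### B.1 Proof of Lemma 4.1

Let $F'$ attain the minimum in (5), and let $b^*=b_F(v_t,\mu_t/w_t)\ge b_t$. Optimality of $b_t$ under $F'$ gives
$$\operatorname{slack}_t\le|F(b^*)-F'(b^*)|+|F(b_t)-F'(b_t)|.$$
For $b\ge b_t$, the set $(b,1]$ is a disjoint union of at most $L+1$ dyadic intervals $(j,j']$ with $j\ge b_t$. By (4) and Cauchy–Schwarz,
$$\operatorname{slack}_t\lesssim\sqrt{Z_t}+\frac1{n_t(b_t)},\qquad Z_t=\sum_{\substack{(j,j']\text{ dyadic}\\ j\ge b_t}}\frac{F((j,j'])}{n_t(j)}.$$
Every counter appearing here increases in round $t$. Hence
$$\sum_tZ_t\le(L+1)(1+\ln T),\qquad \sum_t\frac1{n_t(b_t)}\le(2^L+1)(1+\ln T).$$
Cauchy–Schwarz over $t$ and item 3 of the good event finish the proof. ∎

### B.2 Proof of Lemma 4.2

We first prove a more general estimate, which also serves for full feedback.

**Lemma B.1.** Let $1/T\le\mu_0\le\bar\mu$ and $0<\varrho\le t$, where $2\le t\le T$. Suppose that
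$$\mathbb E_{v\sim G}\frac1{n_t(b_{F'}(v,\nu))}\lesssim\frac{\min\{1,\nu\}}\varrho\qquad\text{for all }F'\in\mathcal C_t\text{ and }\nu\ge\mu_0/2.\tag{7}$$
Let $I\subseteq[\mu_0,2\mu_0]$ be an interval, $\kappa=H/\varrho$ and $d=\min\{\operatorname{dep}_I\Phi_t,\operatorname{dep}_I\hat\Phi_t\}$. Then
$$\operatorname{osc}_I(\hat\Phi_t-\Phi_t)\lesssim\sqrt{\kappa d}+\kappa+\min\big\{\mu_0D/N,\ \sqrt{\mu_0D\kappa}\big\}.$$

*Proof.* Move linearly from $(F,G)$ to $(\hat F,G)$ and then to $(\hat F,\hat G)$, with path parameter $\sigma\in[0,2]$. A dot denotes the derivative in $\sigma$. For fixed $\nu$, $U(\nu)$ is piecewise linear in $\sigma$, so it is the integral of the derivative given by the envelope formula.

At a point of the path, let $S(\nu)$ be the expected payment of the smallest best response, and let $Y=U+\nu S$ be its expected utility. Then $U'=-S$ almost everywhere, and $S$ is nonincreasing with values in $[0,1]$. For $\nu<\nu'$, optimality gives
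$$0\le Y(\nu)-Y(\nu')\le\nu'(S(\nu)-S(\nu')).\tag{8}$$
Define
$$\Gamma(\nu,\nu')=\nu'(S(\nu)-S(\nu'))+U(\nu)-U(\nu').$$
It increases with the interval $[\nu,\nu']$ and is at most $2\nu'S(\nu)$.

*Step 1: a modulus of continuity.* We claim that for $\mu_0/2\le\nu<\nu'$,
$$|\dot U(\nu)-\dot U(\nu')|\lesssim\sqrt{\Gamma(\nu,\nu')/\varrho}+1/\varrho.\tag{9}$$

On the first leg, the current distribution $F'$ lies in $\mathcal C_t$. Fix $v$. Let $b\ge b'$ be the smallest best responses to $\nu$ and $\nu'$, and let $q\ge q'$ be their winning probabilities under $F'$. Put $x=v-(1+\nu)b$ and $x'=v-(1+\nu')b'$, both in $[0,v]$.

With $\delta=\hat F-F$, the contribution of $v$ to $\dot U(\nu)-\dot U(\nu')$ is
$$x\big(\delta(b)-\delta(b')\big)+(x-x')\delta(b').$$
We have
$$|x-x'|q'\le(xq-x'q')+v(q-q'),\qquad v(q-q')\le(1+\nu')(bq-b'q'),$$
the second by optimality of $b'$. By (4), the contribution is, up to logarithms, at most
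$$\sqrt{\frac{(1+\nu')(bq-b'q')+(xq-x'q')}{n_t(b')}}+\frac1{n_t(b')}$$
in absolute value. Average over $v$ using Cauchy–Schwarz, (7) and $(1+\nu')\min\{1,\nu'\}\le2\nu'$. This gives (9).

On the second leg, let $\phi(v)=xq-x'q'\in[0,1]$. This is the integral over $[\nu,\nu']$ of the expected payment at value $v$, so it is nondecreasing in $v$. Therefore
$$\dot U(\nu)-\dot U(\nu')=\int_0^1(\hat G-G)(\{\phi>y\})\,dy,$$
where each set $\{\phi>y\}$ is an interval. By item 2 of the good event and Jensen's inequality, its absolute value is $\lesssim\sqrt{(U(\nu)-U(\nu'))/t}+1/t$. This proves (9).

*Step 2: smooth discounting.* Let $\tilde w(s)=e^{-s/H}/(N(1-e^{-1/N}))\le2$. Its average over $[kD,(k+1)D]$ is $\omega_k=e^{-k/N}$, the weight of day $k$. Put $\nu=\mu/\tilde w(t-1)$ and
$$\Psi(\mu)=\int_{t-1}^\infty\tilde w(s)\,U\big(\mu/\tilde w(s)\big)\,ds=H\mu\int_\nu^\infty\frac{U(z)}{z^2}\,dz.$$
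Differentiating in $\mu$ gives, almost everywhere,
$$\Psi''(\mu)=\frac{HS(\nu)}\mu,\qquad \dot\Psi'(\mu)=H\int_\nu^\infty\frac{\dot U(z)-\dot U(\nu)}{z^2}\,dz.$$
By (9) and $\Gamma(\nu,z)\le2zS(\nu)$,
$$|\dot\Psi'(\mu)|\lesssim\sqrt{\kappa\Psi''(\mu)}+\kappa/\mu.$$

Let $g(\mu)=\operatorname{dist}(\mu,\partial I)+1/H$. Then $\int_Ig\Psi''\le2\operatorname{dep}_I\Psi+1$ and $\int_I1/g\lesssim1$. Since $1\lesssim\kappa$, Cauchy–Schwarz yields
$$|\operatorname{dep}_I\dot\Psi|\le\operatorname{osc}_I\dot\Psi\lesssim\sqrt{\kappa(\operatorname{dep}_I\Psi+\kappa)}.$$
Hence $\sqrt{\operatorname{dep}_I\Psi+\kappa}$ varies by $\lesssim\sqrt\kappa$ along the path. Writing $\Psi^0,\Psi^2$ for its endpoints and integrating in $\sigma$, we get
$$\operatorname{osc}_I(\Psi^2-\Psi^0)\lesssim\kappa+\sqrt{\kappa\min\{\operatorname{dep}_I\Psi^0,\operatorname{dep}_I\Psi^2\}}.\tag{10}$$

*Step 3: the effect of days.* We bound the remainder $Q=\Psi-\Phi_t$ in two ways. Let $[\nu_k,\nu_{k+1}]$ be the range of $\mu/\tilde w$ on day $k$. On that day,
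$$|\tilde w-\omega_k|\le2\omega_k/N,\qquad \omega_k\nu_{k+1}\le6\mu_0,\qquad \omega_k(\nu_{k+1}-\nu_k)\le6\mu_0/N.$$
Let $\eta_k$ be the integral of $\tilde w-\omega_k$ over the part of day $k$ after time $t-1$. It vanishes except on the current day, where $|\eta_k|\le2D\omega_k/N$.

For the first bound, note that $w\mapsto wU(\mu/w)$ is convex with subgradient $Y(\mu/w)$. Linearize it at $\omega_k$. By (8), day $k$ contributes to $Q$ the amount
$$\eta_kY(\mu/\omega_k)+O\Big(\frac{\mu_0D}N\big(S(\nu_k)-S(\nu_{k+1})\big)\Big).$$
The second terms telescope. The one nonzero first term has oscillation $O(\mu_0D/N)$ on $I$, again by (8). So at every point of the path,
$$\operatorname{osc}_IQ=O(\mu_0D/N).\tag{11}$$

For the second bound, day $k$ contributes to $\dot Q$ the amount
$$\eta_k\dot U(\mu/\omega_k)+\int\tilde w\,\big[\dot U(\mu/\tilde w)-\dot U(\mu/\omega_k)\big]\,ds.$$
By (9), the one nonzero first term has oscillation $\lesssim D\sqrt{\mu_0/\varrho}+D/\varrho$ on $I$. With $\Gamma_k=\Gamma(\nu_k,\nu_{k+1})$, we have
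$$\sum_k\omega_k\Gamma_k\le6\mu_0+\sum_k\min\{\omega_k,6\mu_0/N\}\lesssim\mu_0.$$
By (9), Cauchy–Schwarz and $\sum_k\omega_k\le2N$, the absolute values of the integrals total
$$\lesssim D\sum_k\omega_k\Big(\sqrt{\Gamma_k/\varrho}+1/\varrho\Big)\lesssim\sqrt{\mu_0D\kappa}+\kappa.$$
Integrating in $\sigma$ and combining with (11),
$$\operatorname{osc}_I(Q^2-Q^0)\lesssim\kappa+\min\{\mu_0D/N,\sqrt{\mu_0D\kappa}\}.$$

Finally, (11) shows that the minimum in (10) is at most $d+O(\mu_0D/N)$. The extra term $\sqrt{\kappa\mu_0D/N}$ is at most both $\kappa+\mu_0D/N$ and $\sqrt{\mu_0D\kappa}$. Adding the bounds for $\Psi$ and $Q$ proves the lemma. ∎

To deduce Lemma 4.2, we verify (7) with $\varrho=R$. The current domain is $[R/(2t'),\bar\mu]$ for some $R<t'\le t$, and all rounds before $t'$ belong to Stages 1 and 2. For $\nu\ge R/(4t')$, put
$$n=\min\big\{t'-1,\ \lfloor R/\min\{1,\nu\}\rfloor\big\}\ge\frac R{8\min\{1,\nu\}}.$$
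In each round $s\le n$, either the bid was $0$ or $\mu_s/w_s\ge R/s\ge\nu$. Since $\mathcal C_t\subseteq\mathcal C_s$, monotonicity gives $b_s\le b_{F'}(v,\nu)$ whenever $v_s\le v$. Hence
$$\mathbb E_v\frac1{n_t(b_{F'}(v,\nu))}\le\mathbb E_v\frac1{1+n\hat G_n(v)}\lesssim\mathbb E_v\frac1{1+nG(v)}\le\int_0^1\frac{du}{1+nu}\lesssim\frac1n,$$
which is (7).

The choice of $R$ gives $\kappa=H/R\le R$ and $\min\{D/N,\sqrt{D\kappa}\}\le R$. Split $I$ into $O(\ln H)$ intervals whose endpoints have ratio at most $2$, and apply Lemma B.1 to each. The remaining nonconstant part of $\hat P_t-P_t$ is $\mu\sum_{s<t}(\bar c_s-c_s)$, which is $\lesssim\sqrt H$ in absolute value. ∎

### B.3 Proof of Lemma 4.3

Put $\zeta=h/100$. For large $C_1$, Lemmas 4.1 and 4.2 give the following facts.

- **(a)** $\sum_t\xi_t\le\zeta$, and $0\le\ell_t\le\zeta$ on $[0,\bar\mu]$.
- **(b)** If $P_t$ or $\hat P_t$ has depth at most $2h$ on $I\subseteq\mathcal D$, then $\operatorname{osc}_I(\hat P_t-P_t)\le\zeta$.

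Applying (b) to $I_t$ gives a third.

- **(c)** $\operatorname{osc}_{I_t}P_t\le h+\zeta$. At an endpoint of $I_t$ interior to $\mathcal D$, $P_t$ exceeds $\min_{I_t}P_t$ by at least $h-\zeta$. By convexity and (a), $I_t$ contains all minimizers of $P_t$ and of $P_{t+1}$ on $\mathcal D$.

The slopes of $\hat P_t$ on $\mathcal D$ are at most $H^3$ in absolute value, because $S(\nu)\le1/\nu$. Thus $H^{-3}\le|I_t|\le\bar\mu$, and there are $O(\ln H)$ phases.

Fix a phase starting at $t_0$. Let $I=[z_0,z_3]$, $W=|I|$ and $\Delta_t=P_t(z_2)-P_t(z_1)$. The depth of $P_t$ on $I$ is nonincreasing in $t$, so (b) gives $|\hat\Delta_t-\Delta_t|\le\zeta$ throughout the phase. By (a), one round changes $\Delta_t$ by at most $\zeta$.

*Outlying minimizers.* Suppose that in a round of the phase, $\Delta_t\ge-3\zeta$ and a minimizer of $P_t$ on $\mathcal D$ lies to the right of $z_2$. All slopes to the right of $z_2$ are at least $-9\zeta/W$, and $|I_t|<2W$. If $I_t$ began to the right of $z_2$, its left endpoint would be within $18\zeta$ of the minimum, contradicting (c). So the minimizer is within $2W$ of $z_2$, and
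$$\min_{\mathcal D}P_t\ge P_t(z_2)-18\zeta.\tag{12}$$
The mirror statement holds to the left of $z_1$ when $\Delta_t\le3\zeta$.

*Tilt.* By symmetry, assume that the price is $z_0$. Up to and including the round of the sign change, $\Delta_t\ge-2\zeta$. The function $g=P_{t_0}-P_t$ is convex and nonnegative, with
$$g(z_0)\le\zeta,\qquad g(z_2)-g(z_1)=\Delta_{t_0}-\Delta_t\le h+3\zeta.$$
Convexity gives $g(z_2)\le2(g(z_2)-g(z_1))+g(z_0)\le3h$. Hence $g\le3h$ on $[z_0,z_2]$.

No minimizer lies to the left of $z_0$. Indeed, if $z_0$ is interior to $\mathcal D$, then $P_t(z_0)\ge\min_IP_{t_0}+h-2\zeta>\min_IP_t$. Together with (12), this shows that the minimum falls by at most $3h+18\zeta$ while tilting.

*Hold.* At the sign change, $|\Delta_t|\le2\zeta$. Afterwards, whenever $\Delta_t>\zeta$ the price is $z_1$, and
$$\Delta_{t+1}-\Delta_t=\ell_t(z_1)-\ell_t(z_2)\le\xi_t.$$
The case $\Delta_t<-\zeta$ is symmetric. By (a), $|\Delta_t|\le3\zeta$ throughout.

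When the price is $z_1$, we have $\operatorname{dep}_I\ell_t\ge\operatorname{dep}_{[z_0,z_2]}\ell_t\ge\ell_t(z_2)/2-\xi_t$. The price $z_2$ is symmetric. So in either case,
$$\max_{[z_1,z_2]}\ell_t\le2\operatorname{dep}_I\ell_t+2\xi_t.$$
Every $P_t$ is convex, so the depths of the $\ell_t$ sum to at most $\operatorname{dep}_IP_{t_0}\le h+\zeta$. Holding therefore lowers $P_t$ on $[z_1,z_2]$ by at most $3h$, in addition to the $3h$ from tilting.

By (12) and its mirror image, and allowing $\zeta$ for the last round, the minimum falls by at most $6h+19\zeta\le7h$ in the phase. ∎

### B.4 Proof of Theorem 4.4

We first show that
$$\min_{[0,\bar\mu]}P_{T+1}\ge\min_{[0,\bar\mu]}P_1-O(h\ln H).\tag{13}$$

In Stage 1, $\ell_t\le1$, so the minimum falls by at most $R$.

In a round of Stage 2, fact (c) and convexity place a minimizer $\mu$ of $P_{t+1}$ on $[0,\bar\mu]$ inside $[0,R/t]$. The minimum falls by at most $\ell_t(\mu)\le\xi_t+R/t$. These losses total $O(h)$.

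Suppose that Stage 3 starts at $t_*$. Put $\tau=R/t_*$, $z=\max I_{t_*}>\tau$ and $P_*=\min_{\mathcal D}P_{t_*}$. Lemma 4.3 gives $P_{T+1}\ge P_*-O(h\ln H)$ on $\mathcal D=[\tau/2,\bar\mu]$. Also $P_{T+1}(z)\le P_{t_*}(z)\le P_*+2h$. By convexity, the slopes of $P_{T+1}$ on $[0,\tau/2]$ are at most $O(h\ln H)/\tau$. So the lower bound extends to $[0,\tau/2]$, which proves (13).

Next we check the budget. Let $\mu^*$ minimize $P_1$. Since $B'\ge B/2$ and $\mu^*B'\le P_1(0)\le2H$, we have $\mu^*\le\bar\mu-1$. By (13) and $P_{T+1}\le P_1$,
$$P_{T+1}(\bar\mu)-P_{T+1}(\mu^*)\ge-O(h\ln H).$$
As $0\le\Phi_{T+1}\le1$, this gives $\sum_{t\le T}\bar c_t\le B'+O(h\ln H)$. Hence $\sum_{t\le T}c_t\le B-2$, and the budget safeguard is never triggered on the good event.

Finally, evaluating $P_{T+1}$ at $0$ and using (13) and (3) gives
$$\sum_{t\le T}\bar r_t\ge V^*-O(h\ln^2H).$$
Discounted utility always lies in $[0,2H]$, so the complement of the good event costs $O(1)$ in expectation. True utility is at least rounded utility. The regret is therefore $O(h\ln^2H)\lesssim R$. ∎

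### B.5 Proof of Theorem 4.5

Lemma 4.1 is unchanged. Since $n_t(b)=t$, condition (7) holds with $\varrho=t\min\{1,\mu_0\}$, whatever the past bids were. For $\mu_0\ge R/(2t)$, this gives $\kappa\le2R$ and $\mu_0\kappa\le\bar\mu H/t$.

By Lemma B.1, the bound of Lemma 4.2 therefore holds with the additional term $R\sqrt{D/t}$. For $t>D/2$ this term is $O(R)$, so the analysis of Stages 2 and 3 applies as before.

In the inserted stage, facts (b) and (c) hold with $h_t$ and $h_t/100$ in place of $h$ and $\zeta$. At least $D/2$ rounds of day 0 remain, and they all have the same function $f_t$. Thus
$$\operatorname{dep}_{I_t}\ell_t=\operatorname{dep}_{I_t}f_t\le\frac2D\operatorname{dep}_{I_t}P_t\le\frac{4h_t}D.$$
Since $\mu_t$ is the midpoint of $I_t$ and $\ell_t$ is convex and nonnegative, $\ell_t\le8h_t/D+2\xi_t$ on $I_t$.

By (c), a minimizer of $P_{t+1}$ on $[0,\bar\mu]$ lies within $R/t$ of $I_t$. The inserted stage thus lowers the minimum by at most
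$$\sum_{R<t\le D/2}\Big(\frac{8h}{\sqrt{Dt}}+2\xi_t+\frac Rt\Big)=O(h).$$
Hence (13) holds, and the rest of Appendix B.4 gives $\mathrm{Regret}\lesssim\sqrt H$. ∎
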